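# LEARNING DNF FORMULAS IN POLYNOMIAL TIME FROM QUANTUM POSITIVE EXAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum positive example of a Boolean function is the uniform superposition of its satisfying assignments. We show that $k$-term DNF formulas in $n$ variables, monotone or not, are learnable from such examples alone in time polynomial in $n$, $k$ and $1/\epsilon$. The error $\epsilon$ is relative to the number of satisfying assignments. The hypothesis is a classical circuit, not a DNF formula, and it may err on both sides. The same holds for unions of $k$ halfspaces. Both results also hold for a classical learner that may have a prefix of a positive example redrawn. If false positives are forbidden, $\Omega(2^k)$ quantum positive examples are necessary when $n\ge\max\{4k,20\}$.

## 1 Introduction

Valiant [25] asked whether disjunctive normal form (DNF) formulas can be learned efficiently. In the distribution free setting the evidence is negative. Learning two-term formulas by two-term formulas is NP-hard [19], and polynomial size formulas are not efficiently learnable by any kind of hypothesis under a subexponential lattice assumption [26]. Under the uniform distribution, $k$-term DNF is learnable in time $n^{O(\log(k/\epsilon))}$ [27].

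A more demanding model gives the learner only uniformly distributed positive examples, and measures its error relative to the number of positive points. In this model Sakai and Maruoka [20] learned monotone $k$-term DNF in time polynomial in $n$ and $2^k$, hence in polynomial time for $k=O(\log n)$. De, Diakonikolas and Servedio [10] handled general DNF in time $n^{O(\log(k/\epsilon))}$. With examples of both labels and constant error, monotone formulas with $2^{O(\sqrt{\log n})}$ terms are learnable in polynomial time [22, 11]. Polynomially many terms are beyond the reach of efficient statistical query algorithms [4], even for monotone formulas [12]. It is therefore natural to ask for a stronger form of positive example that makes all of DNF learnable.

For labeled data there are two known answers. Jackson [14] learned DNF with membership queries, and Bshouty and Jackson [5] did so with labeled quantum examples. Their error is a fraction of the whole cube, so the constant $0$ is an acceptable hypothesis when every term has more than $\log_2(k/\epsilon)$ literals. These theorems thus say nothing about the sparse targets that the model of [20] includes. With relative error, DNF can be *tested* efficiently from positive examples and queries [8].

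Learning a set from the uniform superposition of its elements was studied in [1]. For a $k$-term formula this state has fidelity at least $1/k$ with the product state of its largest term, and a stabilizer product state of comparable fidelity can be found in time quasi-polynomial in $k$ [7]. Polynomial time algorithms are known for states of low rank across every cut [9, 3], and for low rank distributions given conditional samples [18]. A DNF formula, however, need not be close enough to low rank for these to apply (see the end of section 3).

We prove that the whole class DNF is learnable with relative error in polynomial time from quantum positive examples. The algorithm also runs classically if a prefix of a positive example can be redrawn. That is a form of the restriction which [20] obtains by discarding examples, at a cost exponential in $k$. The algorithm further learns unions of polynomially many halfspaces, and nondeterministic automata of polynomial size and ambiguity. As a by-product, intersections of $k$ halfspaces are learnable with membership queries under the uniform distribution in time polynomial in $n$, $k$ and $1/\epsilon$. The query algorithm of [13] takes time exponential in $k$. We do not improve the bounds for ordinary positive examples.

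The algorithm alternates a linear step with a nonlinear one. The linear step scans the variables and discards light directions. It is the sequential tomography of [9] in the agnostic form due to Bakshi et al. [3], and it resembles the prefix search of [17]. The nonlinear step shrinks and clips the current approximation. Clipped updates come from [24, 11], the use of terms as tests from [16, 11], and boosting of quantum states appears in [2]. What we add is an argument that recovers the entire target, however sparse, although only its individual terms have low rank.

Section 2 defines the model and the tools. Section 3 states the results and describes the algorithm. Section 4 contains the proofs.

## 2 Preliminaries

Let $X=\{0,1\}^n$. For a target $f:X\to\{0,1\}$ that is not identically $0$, put $F=f^{-1}(1)$ and $N=|F|$. The learner is not given $N$. We regard real functions on $X$ as vectors, with $\langle a,a'\rangle=\sum_x a(x)a'(x)$ and Euclidean norm $\|a\|$. Thus $\psi=f/\sqrt N$ is a unit vector. We consider three oracles.

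- POS() returns a uniform element of $F$.
- QPOS() returns the $n$-qubit state $\sum_x\psi(x)|x\rangle$.
- REDRAW$(x,i)$, for an $x$ returned by POS(), returns a uniform element of $F$ among those that agree with $x$ in the last $n-i$ bits.

In the *quantum setting* the learner is a quantum algorithm with QPOS(). It can simulate POS() by measuring. In the *redraw setting* the learner is a classical algorithm with POS() and REDRAW.

**Definition 1** An algorithm *learns* $f$ with parameters $\epsilon,\delta\in(0,1/2]$ if, with probability at least $1-\delta$, it outputs a Boolean circuit whose set $G$ of accepted inputs satisfies $|F\triangle G|<\epsilon N$.

The definition in [20] also requires that the hypothesis belong to the target class and that $G\subseteq F$. Proposition 3.4 shows that the latter requirement has to be dropped if $k$ is to exceed $O(\log n)$.

For $a\in\mathbb R^X$ and $1\le i\le n$, let $a^{(i)}$ be the matrix with entries $a(u,v)$, where $u\in\{0,1\}^i$ and $v\in\{0,1\}^{n-i}$. Write $\|\cdot\|_*$ for the sum of the singular values and $\|\cdot\|_{op}$ for the largest one. Recall that $|\mathrm{tr}(M^{\top}M')|\le\|M\|_*\|M'\|_{op}$. Define the norm

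$$\nu(a)=\max_{1\le i\le n}\|a^{(i)}\|_* .$$

We always have $\|a\|\le\nu(a)$. If every $a^{(i)}$ has rank at most $R$, then $\nu(a)\le\sqrt R\,\|a\|$. For a vector $b$ indexed by $\{0,1\}^i$ put

$$Q_i(a,b)=\|b^{\top}a^{(i)}\|^2=\sum_v\Big(\sum_u b(u)a(u,v)\Big)^2 .$$

This is a positive semidefinite quadratic form in $b$, with trace $\|a\|^2$.

**Definition 2** A *$B$-witness* for $f$ is a vector $t$ such that $t\ge1$ on $F$, $t\le0$ outside $F$, and $\nu(t)\le B\sqrt N$.

Necessarily $B\ge1$. The learner is given $B$ but not the witness.

A *chain* is a sequence of subspaces $V_0=\mathbb R$ and $V_i\subseteq V_{i-1}\otimes\mathbb R^2$, so that $V_i$ consists of functions on $\{0,1\}^i$. Its *width* is the largest of the dimensions. We store an orthonormal basis of each $V_i$ by its coordinates in $V_{i-1}\otimes\mathbb R^2$. A vector of some $V_i$, given by its coordinates, is called *explicit*. These are the matrix product states, and the next lemma is standard (see [21]).

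**Lemma 2.1** Let $b\in V_i$ be an explicit unit vector. In time polynomial in $n$ and the width one can evaluate $b$, compute $\|b(\cdot,v)\|$ for any setting $v$ of its last bits, sample $u$ with probability $b(u)^2$, and prepare the quantum state $b$.

**Proof:** The stored coordinates give matrices $M_j(0),M_j(1)$ and a vector $c$ with $b(u)=M_1(u_1)\cdots M_i(u_i)c$. For $v=(u_{j+1},\dots,u_i)$, the vector $b(\cdot,v)$ has coordinates $M_{j+1}(u_{j+1})\cdots M_i(u_i)c$ in an orthonormal basis, which gives its norm. These norms are the conditional probabilities needed to sample the bits from last to first. Replacing each random choice by a controlled rotation, and then applying the sign of $b(u)$, prepares the state. $\square$

Expectations are estimated by a median of sample means.

**Lemma 2.2 ([15])** If $E[Y^2]\le\sigma^2$, then $O(\zeta^{-2}\ln(1/\delta))$ independent samples of $Y$ give $E[Y]$ within $\zeta\sigma$ with probability at least $1-\delta$. The procedure does not need to know $\sigma$.

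Arithmetic, eigenvector computations and quantum gates are carried out to polynomially many bits of precision. All bounds below leave room for the resulting exponentially small errors, which we omit.

## 3 Results

**Theorem 3.1** In each of the two settings there is an algorithm that, given $n,B,\epsilon,\delta$, learns every function having a $B$-witness in time polynomial in $n$, $B$, $1/\epsilon$ and $\ln(1/\delta)$. With the same probability $1-\delta$ it also produces a classical sampler, running in expected polynomial time, whose output is within total variation distance $\epsilon$ of the uniform distribution on $F$.

A *halfspace* is a function $[\sum_i w_ix_i\ge w_0]$ with arbitrary real weights.

**Corollary 3.2** In each of the two settings, the following are learnable in time polynomial in $n$, $k$, $1/\epsilon$ and $\ln(1/\delta)$:

(a) DNF formulas with at most $k$ terms;

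(b) unions of at most $k$ halfspaces;

(c) the words of length $n$ accepted by a nondeterministic finite automaton, without empty moves, that has at most $k$ states and at most $k$ accepting paths on each such word.

**Corollary 3.3** Let $f=[w_0+\sum_j w_jc_j>0]$, where the $c_j$ are halfspaces and the $w_j$ are integers with $\sum_{j\ge0}|w_j|\le W$. Given $W$ and membership queries, a classical algorithm finds, with probability $1-\delta$, a circuit that differs from $f$ on at most $\epsilon2^n$ points. It runs in time polynomial in $n$, $W$, $1/\epsilon$ and $1/\delta$. Intersections of $k$ halfspaces are included, with $W=2k$.

**Proposition 3.4** Let $n\ge\max\{4k,20\}$. Suppose that for every monotone $k$-term DNF a learner in the quantum setting outputs, with probability at least $9/10$, a set $G\subseteq F$ with $|G|\ge2N/3$. Then it calls QPOS() more than $2^k/100$ times in the worst case.

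The algorithm of Theorem 3.1 is shown in Figures 1 and 2. There $\mathrm{clip}$ replaces each value of a function by the nearest number in $[0,H]$. The function $g$ is stored as the list $h_1,h_2,\dots$ of explicit vectors, and $g(x)$ is computed by repeating the updates at the point $x$.

```
procedure COMPRESS(g):
begin
   V_0 ← R;
   for i ← 1 to n do
   begin
      let A be the form b ↦ Q_i(ψ,b) + Q_i(g,b) on V_{i-1} ⊗ R²;
      find a symmetric A' with ‖A' − A‖_op ≤ θ²/4;             (E1)
      V_i ← span of the eigenvectors of A' with eigenvalue > θ²/2
   end;
   return the chain V_0, ..., V_n
end
```
Figure 1: Procedure COMPRESS

```
Algorithm LEARN
input: n, B, ε, δ
begin
   λ ← ε/(400B²);  θ ← λ/n;  η ← λ²;  T ← ⌈ln(40/ε)/(2λ)⌉;
   find H with 1/√N ≤ H ≤ (1+η)/√N;                            (E2)
   g ← 0;
   for s ← 1 to T do
   begin
      call COMPRESS(g); let Π be the orthogonal projection on V_n;
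      find h_s in V_n with ‖h_s − Π(ψ − g)‖ ≤ 2η;              (E3)
      g ← clip((1 − λ)g + h_s)
   end;
   output a circuit for G = {x : g(x) ≥ H/2}
end
```
Figure 2: Algorithm LEARN

We explain the idea for DNF, where the witness $t(x)$ is the number of terms satisfied by $x$. The algorithm maintains an approximation $g$ of $\psi$, with residual $r=\psi-g$. Its squared error splits as

$$\|r\|^2=\langle\psi,r\rangle-\langle g,r\rangle .$$

If the part $-\langle g,r\rangle$ is large, shrinking $g$ reduces the error. Suppose instead that $\langle\psi,r\rangle$ is large. Clipping keeps $r$ essentially nonnegative on $F$, so counting some points of $F$ several times cannot decrease the sum of $r$ over $F$. Hence $r$ is correlated with $t$. Procedure COMPRESS finds a subspace of polynomial dimension that retains the correlation of $r$ with every vector of small norm $\nu$. The projection of $r$ on this subspace is therefore long, and adding it to $g$ reduces the error. No term of the formula is ever identified.

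A low rank approximation of $\psi$ would not suffice. Let $k=4^\ell$, and let $f$ consist of $k$ monotone terms on disjoint variables, each having $\ell$ variables in each half of the input. Normalize matrices by the uniform measure. At the middle cut, $1-f$ is the $k$th tensor power of a rank two matrix whose singular values satisfy

$$\sigma_1^2+\sigma_2^2=1-1/k,\qquad \sigma_1^2\sigma_2^2=(1-2^{-\ell})^2/k .$$

So $\sigma_2^2=(1+o(1))/k$, and the $\binom kj$ singular values $\sigma_1^{k-j}\sigma_2^{j}$ have total squared mass $\Omega((2j)^{-j})$. Approximating $\psi$ within squared distance $1/k$ therefore requires rank $k^{\Omega(\log k/\log\log k)}$.

## 4 Correctness

Theorem 3.1 follows from Lemma 4.1 and Lemma 4.5. The first bounds the error, assuming that requirements (E1), (E2) and (E3) are met. The second shows how to meet them in polynomial time. We call a run, or an initial part of one, *accurate* if all these requirements have been met in it. Throughout, $t$ is a $B$-witness and $\tau=t/\sqrt N$, so that $\|\tau\|\le\nu(\tau)\le B$.

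**Lemma 4.1** As long as a run is accurate, $\|g\|\le2$, $\|h_s\|\le2$, and every chain has width at most $D=20/\theta^2$. A complete accurate run outputs $G$ with $|F\triangle G|<\epsilon N$.

The proof rests on three facts.

**Fact 4.2** Suppose (E1) holds throughout COMPRESS$(g)$, and let $r=\psi-g$. Then the chain has width at most $4(1+\|g\|^2)/\theta^2$, and every $a\in\mathbb R^X$ satisfies

$$|\langle a,\,r-\Pi r\rangle|\le2n\theta\,\nu(a).$$

**Proof:** At step $i$ the form $A$ has trace at most $1+\|g\|^2$, and it is at least $\theta^2/4$ on unit vectors of $V_i$. This bounds the width.

Let $E_i$ be the orthogonal complement of $V_i$ in $V_{i-1}\otimes\mathbb R^2$, and let $P_i$ be the projection on $E_i$. On a unit vector $b\in E_i$ the form $A$ is at most $3\theta^2/4$. Thus $\|b^\top\psi^{(i)}\|$ and $\|b^\top g^{(i)}\|$ are both at most $\theta$, and so $\|P_ir^{(i)}\|_{op}\le2\theta$.

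The space $\mathbb R^X$ is the orthogonal sum of $V_n$ and the spaces $E_i\otimes\mathbb R^{\{0,1\}^{n-i}}$ for $1\le i\le n$. Consequently

$$\langle a,\,r-\Pi r\rangle=\sum_{i=1}^n\mathrm{tr}\big((a^{(i)})^\top P_i\,r^{(i)}\big),$$

and each summand has absolute value at most $2\theta\|a^{(i)}\|_*$. $\square$

**Fact 4.3** If (E2) holds, $0\le g\le H$ and $r=\psi-g$, then $\langle\psi,r\rangle\le\langle\tau,r\rangle+\eta B$.

**Proof:** Outside $F$ both $\tau-\psi$ and $r$ are nonpositive, so their product is nonnegative. On $F$ we have $0\le\tau-\psi\le\tau$ and $r\ge-\eta/\sqrt N$. Hence $\langle\tau-\psi,r\rangle\ge-\eta\langle\tau,\psi\rangle\ge-\eta B$. $\square$

**Fact 4.4** Let $r$ and $r'$ be the residuals before and after one round of an accurate run. If $\|r\|\le1$, then

$$\|r'\|^2\le(1-2\lambda)\|r\|^2+24\lambda^2B^2 .$$

**Proof:** We have $\|g\|\le2$. Put $\rho=\|\Pi r\|$. By Facts 4.3 and 4.2,

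$$\|r\|^2+\langle g,r\rangle=\langle\psi,r\rangle\le\langle\tau,\Pi r\rangle+(2n\theta+\eta)B\le B\rho+3\lambda B .$$

Let $y=r-\Pi r+\lambda g$. Then

$$\begin{aligned}
\|y\|^2&=\|r\|^2-\rho^2+2\lambda\langle g,r\rangle-2\lambda\langle g,\Pi r\rangle+\lambda^2\|g\|^2\\
&\le(1-2\lambda)\|r\|^2-\rho^2+2\lambda(B+2)\rho+6\lambda^2B+4\lambda^2\\
&\le(1-2\lambda)\|r\|^2+\lambda^2\big((B+2)^2+6B+4\big)\\
&\le(1-2\lambda)\|r\|^2+19\lambda^2B^2 .
\end{aligned}$$

In particular $\|y\|\le1$. All values of $\psi$ lie in $[0,H]$, so clipping does not increase the distance to $\psi$. By (E3) we get $\|r'\|\le\|y\|+2\eta$, and therefore $\|r'\|^2\le\|y\|^2+5\lambda^2$. $\square$

**Proof of Lemma 4.1:** Initially $\|r\|=1$. Since $24\lambda^2B^2\le2\lambda$, Fact 4.4 preserves the bound $\|r\|\le1$. This gives $\|g\|\le2$ and $\|h_s\|\le1+2\eta\le2$, and Fact 4.2 gives the width. After $T$ rounds,

$$\|r\|^2\le e^{-2\lambda T}+12\lambda B^2\le0.025\epsilon+0.03\epsilon<\epsilon/16 .$$

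The threshold $H/2$ lies between $1/(2\sqrt N)$ and $3/(4\sqrt N)$. Every $x\in F\triangle G$ thus has $|r(x)|\ge1/(4\sqrt N)$, and $|F\triangle G|\le16N\|r\|^2<\epsilon N$. $\square$

**Lemma 4.5** In each setting LEARN can be implemented in time polynomial in $n$, $B$, $1/\epsilon$ and $\ln(1/\delta)$ so that the run is accurate with probability at least $1-\delta$. After an accurate run, uniform elements of $G$ can be generated classically in expected polynomial time.

Three more facts are needed. In them, to *estimate* a quantity within $\zeta$ means to do so with any prescribed failure probability $\delta'$, in time polynomial in $n$, $B$, $1/\epsilon$, $1/\zeta$ and $\ln(1/\delta')$. The vector $b$ is an explicit unit vector on $\{0,1\}^i$ from a chain of width at most $2D$. Only the first fact uses an oracle other than POS().

**Fact 4.6** In each setting $Q_i(\psi,b)$ can be estimated within $\zeta$.

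**Proof:** In the quantum setting, the first $i$ qubits of an example have density matrix $\psi^{(i)}(\psi^{(i)})^\top$. Prepare $b$ by Lemma 2.1, and apply the swap test [6] to $b$ and these qubits. The test accepts with probability $(1+Q_i(\psi,b))/2$, so it suffices to repeat it.

In the redraw setting, let $N_v$ be the number of positive points with suffix $v$. Obtain $x=(u,v)$ from POS() and $(u',v)$ from REDRAW$(x,i)$, and put $Y=N_v\,b(u)b(u')$. The suffix $v$ has probability $N_v/N$. Given $v$, the prefixes $u$ and $u'$ are independent and uniform among its $N_v$ completions. Hence

$$E[Y]=Q_i(\psi,b),\qquad E[Y^2]=\sum_v\frac{N_v}{N}\Big(\sum_u b(u)^2f(u,v)\Big)^2\le1 .$$

It remains to approximate $N_v$, which we do as in [15]. Let $\pi_j(x)$ be the probability that the output of REDRAW$(x,j)$ has $j$th bit $x_j$. Then $1/N_v=\pi_1(x)\cdots\pi_i(x)$. For $\gamma<1/2$, at most one value of $x_j$ has probability below $\gamma$ given the later bits. So $\Pr[\pi_j(x)<\gamma]\le\gamma$.

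Take $m=\lceil64/\zeta^2\rceil$ independent samples of $Y$. Each of the following fails with probability at most $1/16$.

1. Their mean is within $\zeta/2$ of $E[Y]$, by Chebyshev's inequality.
2. The mean of their absolute values is at most $16$, by Markov's inequality.
3. All the numbers $\pi_j(x)$ involved are at least $1/(16mn)$.
4. Given item 3, a fixed polynomial number of further redraws determines all $m$ numbers $N_v$ within relative error $\zeta/32$, by the Chernoff bound.

When all four hold, the mean computed from the approximate $N_v$ is within $\zeta$ of $Q_i(\psi,b)$. This has probability at least $3/4$, and a median of repetitions raises it to $1-\delta'$. $\square$

**Fact 4.7** During an accurate run, $Q_i(g,b)$ can be estimated within $\zeta$ classically and without oracles. So can $\langle b,g\rangle$ when $i=n$.

**Proof:** Let $Z=\sum_s\|h_s\|^2\le4T$, the sum being over the completed rounds. If $Z=0$, then $g=0$. Otherwise put $p(x)=\sum_sh_s(x)^2/Z$. By Lemma 2.1 we can sample from $p$, and we can compute both $p(x)$ and the marginal probability $p(v)$ of any suffix. Shrinking and clipping do not increase absolute values, so $|g|\le\sum_s|h_s|$. By the Cauchy–Schwarz inequality,

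$$g(x)^2\le4T^2p(x).\tag{1}$$

Draw $v$ from the marginal of $p$, and draw $u,u'$ from the distribution $b^2$, all independently. Put

$$Y=\frac{g(u,v)\,g(u',v)}{b(u)\,b(u')\,p(v)} .$$

By (1), $g(\cdot,v)$ vanishes when $p(v)=0$, so $E[Y]=Q_i(g,b)$. Again by (1),

$$E[Y^2]\le\sum_{v:\,p(v)>0}\frac{\|g(\cdot,v)\|^4}{p(v)}\le4T^2\|g\|^2\le16T^2 .$$

For the inner product we use the estimator of [23]. If $x$ is drawn from $b^2$, then $g(x)/b(x)$ has mean $\langle b,g\rangle$ and second moment at most $4$. Lemma 2.2 applies in both cases. $\square$

**Fact 4.8** Let $b_1,\dots,b_d$ be the stored basis of $V_n$, with $d\le D$, and put $c_j=\langle b_j,\psi\rangle$. Using POS(), and within the time and failure probability of an estimate, one can find $z\in\mathbb R^d$ with $\|\sqrt N z-c\|\le\zeta$.

**Proof:** For $x$ returned by POS(), the variable $b_j(x)$ has mean $c_j/\sqrt N$ and second moment at most $1/N$. Apply Lemma 2.2 to each coordinate with accuracy $\zeta/\sqrt D$. $\square$

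**Proof of Lemma 4.5:** We treat the three requirements in turn, assuming that the run has been accurate so far.

*Requirement (E1).* Facts 4.6 and 4.7 estimate $A$ on unit vectors. For distinct basis vectors $b,b'$, the corresponding entry of $A$ is half the difference of its values at $(b+b')/\sqrt2$ and $(b-b')/\sqrt2$. The dimension is at most $2D$, so accuracy $\theta^2/(8D)$ in each entry is enough.

*Requirement (E2).* Run COMPRESS$(0)$, which does not use $H$. Since $\langle\tau,\psi\rangle\ge1$, Fact 4.2 gives $\langle\tau,\Pi\psi\rangle\ge1-2\lambda B\ge1/2$. In the notation of Fact 4.8, it follows that $\|c\|=\|\Pi\psi\|\ge1/(2B)$.

Now $\|c\|^2=\sum_jQ_n(\psi,b_j)$, so Fact 4.6 gives $\|c\|$ within relative error $\eta/10$. Fact 4.8 gives $\|c\|/\sqrt N$ within the same relative error. The second estimate divided by the first is $1/\sqrt N$ within relative error $\eta/4$. Multiplying it by $1+\eta/2$ yields $H$.

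*Requirement (E3).* Take $z$ from Fact 4.8 with $\zeta=\eta/2$. Since $1\le H\sqrt N\le1+\eta$ and $\|c\|\le1$, we have $\|z/H-c\|\le3\eta/2$. By Fact 4.7, estimate the coordinates $\langle b_j,g\rangle$ of $\Pi g$ with total Euclidean error at most $\eta/2$. The difference of the two coordinate vectors defines $h_s$.

There are polynomially many estimates in all, and we divide the failure probability $\delta$ equally among them. The algorithm is stopped if a width exceeds $D$ or if the time bound of an accurate run is exceeded. By Lemma 4.1 this does not affect accurate runs. The final $g$ can be evaluated in polynomial time, which gives the output circuit.

Finally, by (1) every $x\in G$ has $p(x)\ge p_0=H^2/(16T^2)$. Draw $x$ from $p$. Reject it if $x\notin G$, and otherwise accept it with probability $p_0/p(x)$. An accepted point is uniform on $G$. Since $|G|\ge N/2$, the acceptance probability is $|G|p_0\ge1/(32T^2)$. $\square$

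The uniform distributions on $F$ and $G$ are at total variation distance $1-|F\cap G|/\max\{|F|,|G|\}$, which is at most $|F\triangle G|/N$. This completes the proof of Theorem 3.1. For the corollaries we need one more fact.

**Fact 4.9** A halfspace $c$ with $m$ positive points satisfies $\nu(c)\le n^{3/2}\sqrt{2m}$.

**Proof:** Fix $i$, and order the columns of $c^{(i)}$ by decreasing value of their part of the linear form. The ones in each row then form an initial interval.

Consider first a matrix of this kind with $\alpha$ rows and $\beta\le2^{n-1}$ columns. Write each initial interval as a disjoint union of dyadic intervals of distinct lengths. At most $n$ lengths occur. For one length, the pieces form all-one rectangles with disjoint row sets and disjoint column sets. If their sides are $\alpha_l$ and $\beta_l$, their trace norms add up to $\sum_l\sqrt{\alpha_l\beta_l}\le\sqrt{\alpha\beta}$. The matrix thus has trace norm at most $n\sqrt{\alpha\beta}$.

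Now split the nonzero rows of $c^{(i)}$ into at most $n$ groups, where group $j$ holds the rows with at least $2^j$ and fewer than $2^{j+1}$ ones. If group $j$ contains $m_j$ ones, they lie in a submatrix with at most $2m_j$ entries. Hence $\|c^{(i)}\|_*\le\sum_jn\sqrt{2m_j}\le n^{3/2}\sqrt{2m}$. $\square$

**Proof of Corollary 3.2:** For (a), let $t$ be the sum of the terms. Each term has rank at most one at every cut and at most $N$ positive points, so $t$ is a $k$-witness.

For (b), the sum of the halfspaces is a $\sqrt2\,kn^{3/2}$-witness by Fact 4.9.

For (c), let $t(x)$ count the accepting paths on $x$. Summing over the state reached after $i$ letters shows that $t^{(i)}$ has rank at most $k$. Since $\|t\|\le k\sqrt N$, the vector $t$ is a $k^{3/2}$-witness. $\square$

**Proof of Corollary 3.3:** Estimate $N/2^n$ within $\epsilon/4$ by random queries, and output the constant $0$ if the estimate is at most $3\epsilon/4$. Otherwise we may assume $N\ge\epsilon2^{n-1}$. The function $w_0+\sum_jw_jc_j$ is integer valued, so by Fact 4.9 it is a $B$-witness with $B=2Wn^{3/2}/\sqrt\epsilon$.

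Simulate POS() and REDRAW by trying random points, respectively random prefixes, until a query returns $1$. A call of POS() takes $2^n/N\le2/\epsilon$ queries on average. In Fact 4.6 the indices of the redraws applied to an example do not depend on that example. So a call of REDRAW$(x,i)$ takes on average

$$\sum_{v:\,N_v>0}\frac{N_v}{N}\cdot\frac{2^i}{N_v}\le\frac2\epsilon$$

queries. Run LEARN, and stop the simulation when it exceeds $3/\delta$ times its expected time bound. Allowing failure probability $\delta/3$ each for the first estimate, for LEARN and for the time limit proves the corollary. $\square$

**Proof of Proposition 3.4:** For a set $S$ of $k$ indices, let $F_S$ be the set of positive points of $\bigvee_{i\in S}x_i$. Its quantum positive example has squared inner product $1-2^{-k}$ with the uniform superposition over $X$. For $m\le2^k/100$, the trace distance between $m$ copies of the two states is therefore at most $\sqrt{m2^{-k}}\le1/10$.

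Suppose the learner uses at most $2^k/100$ examples, and run it on the uniform superposition over $X$. For every $S$, its output satisfies $G\subseteq F_S$ and $|G|\ge2^n/3$ with probability at least $4/5$. By averaging, some fixed $G$ with $|G|\ge2^n/3$ is contained in $F_S$ for at least $4/5$ of the sets $S$.

Choose $x\in X$ uniformly. If $x$ has at least $k$ zeros, choose $S$ uniformly among the $k$-subsets of its zero positions. Otherwise choose $S$ uniformly among all $k$-sets. By symmetry $S$ is uniform. With probability at least $1/3-e^{-n/8}\ge1/4$, the point $x$ lies in $G$ and has at least $k$ zeros, and then $G\not\subseteq F_S$. Since $1/4>1/5$, this is a contradiction. $\square$
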